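# An Exact Computational Threshold for Prediction Guided Decision-Focused Learning with Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning (DFL) fits a predictive model to the regret of its decisions, which is a nonconvex objective. Guiding the training with the prediction loss helps in practice, but the accompanying guarantee of Pareto stationarity does not bound regret. We determine what guidance can guarantee in polynomial time. We consider possibly misspecified linear models, and objectives that are 1-strongly convex in the decision and coupled bilinearly to the unknown parameter. For $\beta\ge1$, we ask when a learner can guarantee regret at most $\alpha\mathcal L_{pred}(\theta)+\beta\mathcal L_{dec}(\theta)$ against every model $\theta$. When regret is measured against the realized label, the boundary is exactly
$$\alpha=\frac1{2\lambda+1},\qquad \beta=2\lambda^3+\lambda^2-2\lambda,\qquad \lambda\ge1 .$$
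Adding a multiple of the decision residual to the prediction residual attains this curve without differentiating the solver. Improving on any point of it is NP-hard within the model class. If one-way functions exist, no efficient learner of any architecture improves on it. With one noisy label per feature and losses measured against the conditional mean, the threshold becomes $\alpha=1/3$ for every $\beta\ge1$, assuming that learning parity with noise is hard. Least squares is then worst-case optimal among efficient learners.

## 1 Introduction

Consider a decision maker who observes features $x$, forms a forecast $\hat y=\mathcal M_\theta(x)$ of an unknown vector $y$, and takes the action
$$a^*(\hat y)=\arg\min_{a\in\mathcal A}f(a,\hat y),\qquad f(a,y)=\Omega(a)-\langle y,a\rangle. \tag{1}$$
We take $\mathcal A$ to be convex and $\Omega$ strongly convex. Examples are mean-variance portfolios with a positive definite covariance and the quadratically regularized relaxations of Wilder et al. (2019).

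Prediction-focused learning (PFL) chooses $\theta$ by minimizing the squared error $\mathcal L_{pred}$. This is easy for a linear model, but a misspecified model may spend its capacity on errors that do not affect the action. DFL minimizes the regret $\mathcal L_{dec}$ itself, which is nonconvex and can be constant on large regions.

Jeon et al. (2025) propose to let the first loss guide the second. They combine the two normalized gradients, report lower regret than either loss achieves alone, and give a Pareto stationarity guarantee. However, the least squares solution is already Pareto stationary, and so is every point on a plateau of $\mathcal L_{dec}$. This leaves the question behind their method open: *if the class contains a model that predicts moderately well and decides very well, how well can an efficient learner decide?*

In this paper, we answer the question for linear models and objectives of the form (1), normalized to be 1-strongly convex. We compare the learner's regret with
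$$\min_\theta\ \bigl[\alpha\,\mathcal L_{pred}(\theta)+\beta\,\mathcal L_{dec}(\theta)\bigr].$$
With unlimited computation, $(\alpha,\beta)=(0,1)$ is attainable. For $\beta\geq1$, the least attainable $\alpha$ is therefore the price of efficiency.

Our contributions in this setting are as follows.

- We prove that a guided gradient update attains every pair $\bigl(\frac1{2\lambda+1},\,2\lambda^3+\lambda^2-2\lambda\bigr)$ with $\lambda\ge1$. The data need only be bounded.
- We prove that this curve is exact. Lowering $\alpha$ is NP-hard within the model class, even for a fractional knapsack constraint. If one-way functions exist, it is impossible for every efficient learner.
- For excess losses with one noisy label per feature, we prove that PFL attains $(1/3,1)$. If learning parity with noise (LPN) is hard, no efficient learner attains $\alpha<1/3$ with any $\beta$. Repeated labels restore the whole curve.
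- We show that strong convexity cannot simply be dropped. For linear objectives, PFL with a regularized decision is already worst-case optimal if one-way functions exist.

## 2 Related Works

**Decision-Focused Learning.** Least squares and SPO+ have calibration bounds (Ho-Nguyen and Kılınç-Karzan 2022; Elmachtoub and Grigas 2022; Liu and Grigas 2021). These control regret through the excess surrogate risk, which need not be small for a misspecified class. Huang and Gupta (2024) obtain best-in-class regret from a global minimizer of a nonconvex surrogate. Bennouna et al. (2024) treat misspecified linear objectives under further assumptions on the instance. Hu et al. (2022) compare PFL and DFL statistically. For linear objectives, Bucarey et al. (2023) show that exact regret minimization is NP-complete, and that zero regret can be tested efficiently when true optima are unique. We know of no earlier matching upper and lower bounds on the trade-off between the two losses that can be reached in polynomial time.

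**Combining Losses and Gradients.** Besides the rule of Jeon et al. (2025), sums of the squared error and a decision surrogate are in common use. Lee et al. (2026b) review them and propose a convex correction that recovers accuracy after training. Our update is the gradient of such a sum, with the Fenchel–Young or matching loss as the surrogate (Auer et al. 1995; Blondel et al. 2020; Berthet et al. 2020). We claim no novelty for its form. The new results are its guarantee and the optimality of that guarantee. Closest in spirit is the work of Gollakota et al. (2023), who derive agnostic bounds for scalar single-index models by comparing matching losses with $\ell_p$ errors.

**Proof Techniques.** We derive our main inequality in the manner of performance estimation (Drori and Teboulle 2014), and its equality case determines the hard instances. The NP-hardness proof uses the subspace form of smooth label cover (Guruswami et al. 2012; Briët et al. 2015). Deriving hardness of learning from pseudorandom functions goes back to Valiant (1984). Hiding a key that only correlated labels reveal is an idea from Elbaz et al. (2007) and Feldman (2009).

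## 3 Methodology

We first fix the setting and show why the regret gradient is not enough. We then define the update and state the results.

### 3.1 Problem Settings

Except in Proposition 3.7, $\mathcal A\subseteq\mathbb R^d$ is nonempty, closed and convex, and $\Omega$ is continuous and 1-strongly convex on $\mathcal A$. A $\tau$-strongly convex problem reduces to this case on dividing $f$ by $\tau$, which replaces $\mathcal L_{pred}$ by $\mathcal L_{pred}/\tau$ in the bounds. The regret of a forecast is
$$\mathcal R(\hat y,y)=f(a^*(\hat y),y)-f(a^*(y),y).$$

The model is $\mathcal M_\theta(x)=\Phi(x)\theta$, where $\Phi(x)$ is a known matrix and $\theta$ lies in a compact convex set $\Theta$. The law of $(x,y)$ is arbitrary, except that some $B\ge1$ bounds $\|\Phi(x)\|_{op}$, $\|\theta\|$ and $\|y\|$. Define
$$\mathcal L_{pred}(\theta)=\tfrac12\,\mathbb E\|\mathcal M_\theta(x)-y\|^2,\qquad \mathcal L_{dec}(\theta)=\mathbb E\,\mathcal R(\mathcal M_\theta(x),y).$$
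As in Jeon et al. (2025), $\mathcal L_{dec}$ measures regret against the realized label.

Replacing $y$ by $\mu(x)=\mathbb E[y\mid x]$ gives the *excess losses* $\mathcal E_{pred}$ and $\mathcal E_{dec}$. These differ from $\mathcal L_{pred}$ and $\mathcal L_{dec}$ by constants independent of $\theta$. For a general policy $\pi$, we define $\mathcal L_{dec}(\pi)$ and $\mathcal E_{dec}(\pi)$ by using $\pi(x)\in\mathcal A$ in place of $a^*(\mathcal M_\theta(x))$.

### 3.2 Observation on $\nabla\mathcal L_{pred}$ and $\nabla\mathcal L_{dec}$

The regret gradient only sees errors tangent to the active constraints (Lee et al. 2026a). It can therefore vanish while the decision is wrong.

For example, let $\Omega(a)=\frac12\|a\|^2$ and let $\mathcal A$ be the segment from $0$ to $(\sqrt2,1)$. Take one sample with $y=(3\sqrt2,0)$ and $\mathcal M_\theta=(0,\theta)$, where $|\theta|\le3$. Then
$$\mathcal L_{pred}(\theta)=9+\theta^2/2,\qquad \mathcal L_{dec}(\theta)=9/2\ \text{ for }\theta\le0,\qquad \mathcal L_{dec}(3)=0 .$$
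Suppose a method starts at $\theta<0$ and moves by $-s\nabla\mathcal L_{pred}$, with $0\le s<1$, whenever $\nabla\mathcal L_{dec}=0$. It never leaves the plateau. This covers gradient descent on any convex combination of the two losses with step size below 1. It also covers the rule of Jeon et al., whose step length is zero there. The regret stays at $\frac13\mathcal L_{pred}(3)$, although $\theta=3$ has no regret.

### 3.3 Guidance with the Decision Residual

We keep the prediction residual as the guide and replace the regret gradient by the decision residual $a^*(\hat y)-a^*(y)$. For $\lambda\ge1$, set
$$\alpha_\lambda=\frac1{2\lambda+1},\qquad \beta_\lambda=2\lambda^3+\lambda^2-2\lambda,\qquad w_\lambda=(\lambda-1)(2\lambda+1).$$
Start from any $\theta_1\in\Theta$. Given a sample $(x_t,y_t)$, let $\hat y_t=\Phi(x_t)\theta_t$ and update
$$g_t=\Phi(x_t)^\top\Bigl[\hat y_t-y_t+w_\lambda\bigl(a^*(\hat y_t)-a^*(y_t)\bigr)\Bigr],\qquad \theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t). \tag{2}$$
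Each step uses at most two solver calls. The choice $\lambda=1$ is PFL.

The vector $g_t$ is a stochastic gradient of the convex function
$$\mathcal G_\lambda(\theta)=\mathcal L_{pred}(\theta)+w_\lambda\,\mathbb E\,\mathcal R\bigl(y,\mathcal M_\theta(x)\bigr).$$
The last term, which is the regret with its arguments exchanged, is the Fenchel–Young loss.

### 3.4 Theoretical Analysis

We define the guarantee, prove that (2) attains it, and then show that it cannot be improved. Proofs are deferred to Appendix A.

**Definition 3.1 (Attainable Pair).** An instance supplies i.i.d. samples and polynomial-time routines for $a^*$, $\Phi$ and $\Pi_\Theta$. A learner is *efficient* if both its training and its output policy $\pi$ run in time polynomial in the instance size, $B$ and $1/\varepsilon$. It *attains* $(\alpha,\beta)$ if, for every instance and every $\varepsilon>0$,
$$\mathbb E\,\mathcal L_{dec}(\pi)\le\min_{\theta\in\Theta}\bigl[\alpha\mathcal L_{pred}(\theta)+\beta\mathcal L_{dec}(\theta)\bigr]+\varepsilon. \tag{3}$$
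The policy may be randomized and need not come from the model class.

The regret is Lipschitz in $\theta$, so exhaustive search over a net of $\Theta$ satisfies (3) for $(0,1)$ with polynomially many samples. The obstacles below are thus purely computational.

The upper bounds rest on one pointwise inequality.

**Proposition 3.2 (Guidance Inequality).** *Let $\lambda\ge1$ and $\nu_\lambda=\alpha_\lambda(1+1/\lambda)$. For all $y,\hat y,z\in\mathbb R^d$,*
$$\mathcal R(\hat y,y)\le\frac{\alpha_\lambda}2\|z-y\|^2+\beta_\lambda\mathcal R(z,y)+\nu_\lambda\Bigl\langle \hat y-y+w_\lambda\bigl(a^*(\hat y)-a^*(y)\bigr),\ \hat y-z\Bigr\rangle .$$

The last term is the linearized loss that online gradient descent controls.

**Theorem 3.3 (Global Regret Guarantee).** *Run (2) for $T$ steps with $\eta=1/\bigl((1+w_\lambda)B^2\sqrt T\bigr)$, and draw $\hat\theta$ uniformly from $\theta_1,\dots,\theta_T$.*

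*(a) For every $\theta\in\Theta$,*
$$\mathbb E\,\mathcal L_{dec}(\hat\theta)\le\alpha_\lambda\mathcal L_{pred}(\theta)+\beta_\lambda\mathcal L_{dec}(\theta)+\frac{4\lambda B^4}{\sqrt T}.$$

*(b) Suppose each $y_t$ is the average of $N\ge1$ labels drawn independently given $x_t$. Then for every $\theta\in\Theta$,*
$$\mathbb E\,\mathcal E_{dec}(\hat\theta)\le\alpha_\lambda\mathcal E_{pred}(\theta)+\beta_\lambda\mathcal E_{dec}(\theta)+\frac{4\lambda B^4}{\sqrt T}+\frac{2(\lambda-\lambda^{-1})B^3}{\sqrt N}.$$

For example, the weights $w_\lambda=0,2,5,14$ attain $(\frac13,1)$, $(\frac14,6)$, $(\frac15,16)$ and $(\frac17,57)$. Tuning $\lambda$ gives a global approximation to the low-regret part of the Pareto front.

**Corollary 3.4 (Approximating the Pareto Front).** *Suppose some $\theta\in\Theta$ has $\mathcal L_{pred}(\theta)=P$ and $\mathcal L_{dec}(\theta)=R$ with $0<R\le P/61$. Choose $\lambda$ so that $\alpha_\lambda=(3R/(4P))^{1/4}$. Then every minimizer $\theta_\lambda$ of $\mathcal G_\lambda$ over $\Theta$ satisfies*
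$$\mathcal L_{pred}(\theta_\lambda)\le\tfrac43P,\qquad \mathcal L_{dec}(\theta_\lambda)\le\bigl(\tfrac{64}{27}\bigr)^{1/4}P^{3/4}R^{1/4}.$$

Our main result is that the constants in Theorem 3.3(a) are the limit of efficient computation.

**Theorem 3.5 (Optimality of the Curve).** *Let $\lambda\ge1$ and $0\le\alpha<\alpha_\lambda$. The following hold already for $\Omega(a)=\frac12\|a\|^2$.*

*(a) There are $\varepsilon>0$ and a fixed fractional knapsack polytope $\mathcal A$ for which the following is NP-hard: given a finite data set and a linear model class, find a model in the class that satisfies (3) for $(\alpha,\beta_\lambda)$.*

*(b) If one-way functions exist, no efficient learner attains $(\alpha,\beta_\lambda)$, even when $y$ is a deterministic function of $x$.*

As $\lambda$ increases from 1, $\beta_\lambda$ takes each value in $[1,\infty)$ once. Hence the threshold $\alpha^*(\beta)$ is determined for every $\beta\ge1$. It is the root in $(0,1/3]$ of
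$$4\alpha^3\beta=(1-\alpha)(1-\alpha-4\alpha^2),$$
and $\alpha^*(\beta)\sim(4\beta)^{-1/3}$ as $\beta\to\infty$.

With noisy labels, $\mathcal L_{dec}$ contains regret that no policy can avoid, and one would prefer a bound on the excess losses. Theorem 3.3(b) with $\lambda=N=1$ shows that PFL attains $(1/3,1)$ for them. The next theorem shows that this is optimal with one label per feature.

We use the decisional LPN assumption (Blum et al. 1993). It states that for some constant $p\in(0,\frac12)$ and a uniform key $k\in\mathbb F_2^n$, polynomially many pairs $(s,\ s\cdot k+\omega)$ are computationally indistinguishable from uniform. Here $s$ is uniform in $\mathbb F_2^n$ and $\omega\sim\mathrm{Bernoulli}(p)$.

**Theorem 3.6 (Optimality of PFL under Label Noise).** *Assume LPN and let $0\le\alpha<1/3$. No efficient learner guarantees*
$$\mathbb E\,\mathcal E_{dec}(\pi)\le\alpha\,\mathcal E_{pred}(\theta)+\varepsilon$$
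*against every $\theta\in\Theta$ with $\mathcal E_{dec}(\theta)=0$. This holds for $\Omega(a)=\frac12\|a\|^2$ and labels whose covariance has operator norm bounded by a constant.*

In the hard instance, a model in the class makes the Bayes-optimal decision at every feature. Efficient learners still cannot improve on the least squares guarantee. By Theorem 3.3(b), polynomially many labels per feature remove this barrier.

Finally, we show what happens without strong convexity.

**Proposition 3.7 (Linear Objectives).** *Let $\Omega=0$, and let $\mathcal A$ be a compact convex subset of the ball of radius $\rho$ about the origin.*

*(a) If $\mathcal L_{pred}(\theta)=P>0$ and $\tau=\sqrt{2P}/\rho$, the policy $\pi(x)=\arg\min_{a\in\mathcal A}\{\frac\tau2\|a\|^2-\langle\mathcal M_\theta(x),a\rangle\}$ has $\mathcal L_{dec}(\pi)\le\rho\sqrt{2P}$.*

*(b) If one-way functions exist and $\kappa<1$, no efficient learner guarantees expected regret at most $\kappa\rho\sqrt{2\mathcal L_{pred}(\theta)}+\varepsilon$. This holds even for noiseless labels and a model $\theta$ with zero regret, provided the true optimal decision may be nonunique.*

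## 4 Conclusion

For linear models and strongly convex objectives, we have found the exact worst-case value of guiding DFL with the prediction loss. A fixed combination of the prediction and decision residuals attains an explicit trade-off curve, and standard hardness assumptions rule out any improvement. For excess losses with one noisy label per feature, least squares is optimal under LPN.

The results have three limitations. First, they are worst-case statements, and the decision sets in the cryptographic reductions are artificial, although efficiently solvable. Particular problems may allow better guarantees, so there is no conflict with the empirical gains of DFL. Second, for a regularized relaxation we measure regret in the regularized objective, and objectives nonlinear in $y$, such as budget allocation, are not covered. Third, the global guarantee needs a model linear in $\theta$. For a differentiable network, Proposition 3.2 only compares a stationary point of the empirical $\mathcal G_\lambda$ with the network's linearization at that point.

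## Appendix A: Proofs for Theorems

### A.1 Upper Bounds

In this subsection we drop the subscript $\lambda$ from $\alpha,\beta,w,\nu$.

**Proof of Proposition 3.2.** Strong convexity gives, for all $a\in\mathcal A$ and $\xi\in\mathbb R^d$,
$$f(a,\xi)\ge f(a^*(\xi),\xi)+\tfrac12\|a-a^*(\xi)\|^2. \tag{4}$$
Put
$$u=\hat y-y,\qquad v=z-\hat y,\qquad d_1=a^*(z)-a^*(y),\qquad d_2=a^*(\hat y)-a^*(z).$$
We use three consequences of (4):
$$\mathcal R(z,y)\ge\tfrac12\|d_1\|^2, \tag{5}$$
$$\mathcal R(\hat y,y)-\mathcal R(z,y)\le\langle u,d_2\rangle-\tfrac12\|d_2\|^2, \tag{6}$$
$$\langle v,d_2\rangle+\|d_2\|^2\le0. \tag{7}$$
Inequality (5) is (4) at $\xi=y$. For (6), write $f(a,y)=f(a,\hat y)+\langle u,a\rangle$ and apply (4) at $\xi=\hat y$, $a=a^*(z)$. For (7), add that instance of (4) to the one at $\xi=z$, $a=a^*(\hat y)$. In particular, (7) shows that $a^*$ is 1-Lipschitz.

Subtract the left side of the claimed inequality from its right side. By (6), by (5) multiplied by $\beta-1\ge0$, and by (7) multiplied by $\lambda$, the difference is at least
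$$Q=\frac\alpha2\|u+v\|^2+\frac{\beta-1}2\|d_1\|^2-\nu\langle u+w(d_1+d_2),v\rangle-\langle u,d_2\rangle+\frac12\|d_2\|^2+\lambda\bigl(\langle v,d_2\rangle+\|d_2\|^2\bigr).$$
The constants satisfy
$$\alpha-\nu=-\frac\alpha\lambda,\qquad \nu w=\lambda-\frac1\lambda,\qquad \lambda+\frac12=\frac1{2\alpha},\qquad \beta-1=\frac{\lambda^2-1}\alpha .$$
Substituting them gives
$$Q=\frac1{2\alpha}\Bigl\|d_2-\alpha u+\frac\alpha\lambda v\Bigr\|^2+\frac{\lambda^2-1}{2\alpha}\Bigl\|d_1-\frac\alpha\lambda v\Bigr\|^2\ \ge0. \qquad\blacksquare$$

**Proof of Theorem 3.3.** Since $a^*$ is 1-Lipschitz, $\|g_t\|\le G:=2(1+w)B^3$. The diameter of $\Theta$ is at most $2B$. As in Zinkevich (2003), summing
$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\eta\langle g_t,\theta_t-\theta\rangle+\eta^2G^2$$
over $t$ gives
$$\sum_{t=1}^T\langle g_t,\theta_t-\theta\rangle\le\frac{2B^2}\eta+\frac{\eta TG^2}2=4(1+w)B^4\sqrt T. \tag{8}$$
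Moreover, $\nu(1+w)=(2\lambda^2+\lambda-1)/(2\lambda+1)\le\lambda$.

For (a), apply Proposition 3.2 to $y_t$, $\hat y_t$ and $z_t=\Phi(x_t)\theta$. Its last term is $\nu\langle g_t,\theta_t-\theta\rangle$. Average over $t$, apply (8), and take expectations, using that $\theta_t$ is independent of $(x_t,y_t)$.

For (b), apply the proposition with $\mu_t=\mu(x_t)$ in place of $y_t$. The last term becomes
$$\nu\langle g_t,\theta_t-\theta\rangle+\nu\langle y_t-\mu_t,\hat y_t-z_t\rangle+\nu w\langle a^*(y_t)-a^*(\mu_t),\hat y_t-z_t\rangle.$$
Given $(\theta_t,x_t)$, the second summand has mean zero. The third has mean at most $\nu w\cdot(B/\sqrt N)\cdot2B^2$. The rest of the argument is unchanged. $\blacksquare$

**Proof of Corollary 3.4.** The condition $R\le P/61$ gives $\alpha\le1/3$, so $\lambda\ge1$. Use the notation above with $\hat y=\mathcal M_{\theta_\lambda}(x)$ and $z=\mathcal M_\theta(x)$. First-order optimality of $\theta_\lambda$ reads
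$$\mathbb E\langle u+w(d_1+d_2),v\rangle\ge0.$$
Since $\beta\le1/(4\alpha^3)$, Proposition 3.2 gives
$$\mathcal L_{dec}(\theta_\lambda)\le\alpha P+\frac R{4\alpha^3}=\frac43\alpha P,$$
which is the stated regret bound.

By (7), optimality also gives $\mathbb E\langle u,v\rangle\ge-w\,\mathbb E\langle d_1,v\rangle$. Hence
$$\mathbb E\|u+v\|^2\ge\mathbb E\bigl[\|u\|^2-2w\langle d_1,v\rangle+\|v\|^2\bigr]\ge\mathbb E\|u\|^2-w^2\,\mathbb E\|d_1\|^2.$$
Using (5) and $w\le1/(2\alpha^2)$, we obtain $\mathcal L_{pred}(\theta_\lambda)\le P+w^2R\le\frac43P$. $\blacksquare$

### A.2 NP-Hardness

For $\Omega(a)=\frac12\|a\|^2$, the map $a^*$ is the projection onto $\mathcal A$. Thus for $c\in\mathcal A$,
$$a^*(\xi)=c\iff\langle\xi-c,a\rangle\le\langle\xi-c,c\rangle\quad\text{for all }a\in\mathcal A. \tag{9}$$

**The extremal parameters.** Set $V=\lambda(2\lambda+1)$, $b=\sqrt{V-1}$ and $U=(2\lambda+1)b$. Then $\alpha_\lambda U^2=(2\lambda+1)b^2$ and $\alpha_\lambda V^2+\beta_\lambda=2\lambda b^2$. It follows that
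$$Ub-\frac{b^2}2=\alpha_\lambda\frac{U^2+V^2}2+\frac{\beta_\lambda}2.$$
Given $\alpha<\alpha_\lambda$, a small perturbation therefore yields rational constants with
$$U>b>0,\qquad V>1+b^2,\qquad \Delta:=Ub-\frac{b^2}2-\alpha\frac{U^2+V^2}2-\frac{\beta_\lambda}2>0. \tag{10}$$
Both parts of Theorem 3.5 hide a model with $\mathcal L_{pred}=(U^2+V^2)/2$ and $\mathcal L_{dec}=1/2$, and show that regret noticeably below $Ub-b^2/2$ is out of reach.

We use the following known result.

**Lemma A.1 (Guruswami et al. 2012; Briët et al. 2015).** *For every $\delta>0$ there is an integer $L$ such that, given a subspace $H\subseteq(\mathbb R^L)^n$ by rational equations, it is NP-hard to distinguish these cases:*

- *YES: some $h\in H$ has every block $h_i$ equal to a standard basis vector.*
- *NO: every $h\in H$ with $\frac1n\sum_i\|h_i\|^2\le1$ has $\frac1n\sum_i\|h_i\|_\infty\le\delta$.*

This is Theorem 2.1 with Lemmas 3.2 and 3.3 in the arXiv version of Briët et al., taken over the reals for the identity map from $\ell_2^L$ to $\ell_\infty^L$. That map meets their hypotheses because $\|\cdot\|_\infty\le\|\cdot\|_4\le\|\cdot\|_2$. The YES vector is constructed in their proof of Lemma 3.2.

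**Proof of Theorem 3.5(a).** Choose $\delta$ with $U\sqrt{V\delta}\le\Delta/2$, and take an instance of Lemma A.1. Identify $\mathbb R^L$ with the span of $e_1,\dots,e_L$ in $\mathbb R^{L+1}$, and let
$$\mathcal A=\operatorname{conv}\{0,be_0,e_1,\dots,e_L\}=\Bigl\{a\ge0:\ \frac{a_0}b+\sum_{j\ge1}a_j\le1\Bigr\}.$$
There are $n$ samples, each with label $y=(b-U)e_0$. By (9), $a^*(y)=0$. Let
$$\Theta=\Bigl\{(1,h):\ h\in H,\ \tfrac1n\textstyle\sum_i\|h_i\|^2\le1\Bigr\},$$
and let the forecast on sample $i$ be $be_0+Vh_i$. This is linear in $(1,h)$.

In the YES case, take the promised $h$ and suppose $h_i=e_j$. The vector $be_0+(V-1)e_j$ has inner product $V-1$ with $e_j$, inner product $b^2<V-1$ with $be_0$, and inner product zero with the other vertices. By (9), the decision is $e_j$. Hence $\mathcal L_{dec}=1/2$ and $\mathcal L_{pred}=(U^2+V^2)/2$. The minimum in (3) is at most $Ub-b^2/2-\Delta$.

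In the NO case, take any model and let $\hat a$ be its decision on sample $i$. Applying (9) with $a=be_0$ gives
$$\|\hat a-be_0\|^2\le V\langle h_i,\hat a-be_0\rangle=V\langle h_i,\hat a\rangle\le V\|h_i\|_\infty.$$
The convex function $f(\cdot,y)$ has value $Ub-b^2/2$ and gradient $Ue_0$ at $be_0$. So the regret on sample $i$ is at least $Ub-b^2/2-U\sqrt{V\|h_i\|_\infty}$. By Jensen's inequality, every model has
$$\mathcal L_{dec}\ge Ub-b^2/2-\Delta/2.$$

Evaluating the regret of a model that satisfies (3) with $\varepsilon=\Delta/4$ therefore distinguishes the two cases. $\blacksquare$

### A.3 Decision Sets for the Cryptographic Reductions

We build decision problems that are easy to solve, so that the hardness lies only in learning. Let $n$ be the security parameter. Fix rational constants $b,V>0$ and $\delta\in(0,1)$.

**The code.** Let $q$ be the least power of two above $128n/\delta^6$. Fix a basis of $\mathbb F_q$ over $\mathbb F_2$, and write $r\cdot s\in\mathbb F_2$ for the dot product of coordinate vectors. For a polynomial $\varphi$ over $\mathbb F_q$ of degree at most $2n$, define $C(\varphi)\in\mathbb R^{q^2}$ by
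$$C(\varphi)_{t,r}=q^{-1}(-1)^{r\cdot\varphi(t)},\qquad t,r\in\mathbb F_q.$$
The inner product $\langle C(\varphi),C(\varphi')\rangle$ is the fraction of points at which the two polynomials agree. Thus codewords are unit vectors, and distinct codewords have inner product in $[0,2n/q]\subseteq[0,\delta]$. The $q$ constant polynomials give orthonormal codewords.

**Lemma A.2.** *Given $\xi\in\mathbb R^{q^2}$, all $\varphi$ with $\langle\xi,C(\varphi)\rangle>\delta\|\xi\|$ can be listed in polynomial time.*

*Proof.* Assume $\|\xi\|=1$. Let $\chi_{t,s}$ have entries $q^{-1/2}(-1)^{r\cdot s}$ in block $t$ and zeros elsewhere. These vectors are orthonormal, and $C(\varphi)=q^{-1/2}\sum_t\chi_{t,\varphi(t)}$. The set
$$S=\{(t,s):\langle\xi,\chi_{t,s}\rangle\ge\delta/(2\sqrt q)\}$$
has at most $4q/\delta^2$ elements. If the graph of $\varphi$ meets $S$ in $J$ points, Cauchy–Schwarz gives $\langle\xi,C(\varphi)\rangle\le\delta/2+\sqrt{J/q}$. Every polynomial we seek therefore has
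$$J>\delta^2q/4>\sqrt{2n|S|}.$$
Given $S\subseteq\mathbb F_q^2$, the algorithm of Guruswami and Sudan (1999) lists in polynomial time all polynomials of degree at most $2n$ through more than $\sqrt{2n|S|}$ points of $S$. We check each of them. $\blacksquare$

**The model.** The feature $x$ is uniform in $\mathbb F_q^n$. For a key $k\in\{0,1\}^n$, let
$$\varphi_{k,x}(t)=\sum_{i=1}^n\bigl(k_it^i+x_it^{n+i}\bigr),\qquad \gamma_{k,x}=C(\varphi_{k,x}).$$
Labels and decisions lie in $\mathbb R^{q^2}\times\mathbb R^{q^2}$. Let $\Theta$ be the ball of radius $V$ in $\mathbb R^{q^2}$, and set
$$\mathcal M_\theta(x)=\bigl(0,\ \operatorname{diag}(q\gamma_{0,x})\,\theta\bigr).$$
The diagonal entries are $\pm1$. Since $\varphi_{k,x}=\varphi_{k,0}+\varphi_{0,x}$, the parameter $\theta_k=V\gamma_{k,0}$ predicts $(0,V\gamma_{k,x})$.

**The feasible set.** With $\mathbb B$ the unit ball of $\mathbb R^{q^2}$, let
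$$c_{k,x}=(b\,\sigma_{k,x},\ \gamma_{k,x}),\qquad \mathcal A=\operatorname{conv}\Bigl((K\times\delta\mathbb B)\cup\{c_{k,x}:k\in\{0,1\}^n,\ x\in\mathbb F_q^n\}\Bigr).$$
We use two choices of $\sigma_{k,x}$ and $K$.

- **Construction I.** Let $F_k:\mathbb F_q^n\to\mathbb F_q$ be a pseudorandom function family. Such a family exists if one-way functions do (Goldreich et al. 1986; Håstad et al. 1999). Viewing field elements as constant polynomials, set $\sigma_{k,x}=C(F_k(x))$ and $K=\operatorname{conv}(\{0\}\cup\{bC(s):s\in\mathbb F_q\})$.
- **Construction II.** Set $\psi_{k,x}=\varphi_{k,x}+\sum_ik_ix_i$, $\sigma_{k,x}=C(\psi_{k,x})$ and $K=b\delta\mathbb B$.

The set $\mathcal A$ involves all keys, so it reveals nothing about the key that generates the data. The first block of every point of $\mathcal A$ has norm at most $b$.

**Lemma A.3.** *In both constructions, linear optimization over $\mathcal A$ and projection onto $\mathcal A$ take polynomial time. If $\delta(V+b^2)\le V-1-b^2$, the projection of $\mathcal M_{\theta_k}(x)$ is $c_{k,x}$.*

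*Proof.* A linear function $\langle(\xi_1,\xi_2),\cdot\rangle$ is easy to maximize over $K\times\delta\mathbb B$. In Construction I, $c_{k,x}$ can exceed that maximum only if $\langle\xi_2,\gamma_{k,x}\rangle>\delta\|\xi_2\|$. In Construction II, it can do so only if this inequality holds or $\langle\xi_1,\sigma_{k,x}\rangle>\delta\|\xi_1\|$. Lemma A.2 lists the corresponding polynomials, and their nonconstant coefficients give $(k,x)$. We can therefore compute and compare all candidates.

For a convex body with known inner and outer balls, the ellipsoid method reduces convex quadratic minimization to linear optimization, in time polynomial in the number of bits of accuracy (Grötschel et al. 1988, Chapter 4). We apply this in the span of $\mathcal A$, where $K\times\delta\mathbb B$ supplies an inner ball.

For the last claim, put
$$\zeta=\mathcal M_{\theta_k}(x)-c_{k,x}=\bigl(-b\sigma_{k,x},\ (V-1)\gamma_{k,x}\bigr).$$
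Its inner product with $c_{k,x}$ is $V-1-b^2$. Since codewords have nonnegative inner products, its inner product with any other $c_{k',x'}$ is at most $(V-1)\delta$. On $K\times\delta\mathbb B$ it is at most $b^2\delta+(V-1)\delta$. Now apply (9). $\blacksquare$

### A.4 Hardness for Arbitrary Learners

All three remaining proofs use the same test. Given a source of examples, train the learner within its time bound, draw one more example $(x,y)$, and compute
$$Z=\langle y,\pi(x)\rangle.$$
Before computing $Z$, shrink the first block of $\pi(x)$ to norm $b$ if it is longer. This does not affect feasible decisions.

The labels below have zero second block and polynomially bounded norm, so $|Z|\le\operatorname{poly}(n)$. Accepting with a probability affine in $Z$ shows that $\mathbb EZ$ differs negligibly between computationally indistinguishable sources.

**Proof of Theorem 3.5(b).** Take $U,V,b$ as in (10), choose $\delta$ to satisfy the condition of Lemma A.3, and use Construction I. Draw $k$ uniformly and set
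$$y=(U\sigma_{k,x},0).$$
First blocks in $\mathcal A$ have norm at most $b<U$, so (9) gives $a^*(y)=(b\sigma_{k,x},0)$. By Lemma A.3,
$$\mathcal L_{dec}(\theta_k)=\tfrac12,\qquad \mathcal L_{pred}(\theta_k)=\tfrac12(U^2+V^2).$$
A learner attaining $(\alpha,\beta_\lambda)$, run with $\varepsilon=\Delta/2$, thus has expected regret at most $Ub-b^2/2-\Delta/2$ for every key.

On the other hand, $f(a,y)\ge-\langle y,a\rangle$ and $f(a^*(y),y)=b^2/2-Ub$. So the expected regret is at least $Ub-b^2/2-\mathbb EZ$, and hence $\mathbb EZ\ge\Delta/2$.

Now replace $F_k$ by a uniformly random function. Except with negligible probability, the test feature differs from all training features. Its label is then independent of $\pi(x)$, and its mean has norm $U/\sqrt q$. Hence $\mathbb EZ\le Ub/\sqrt q+o(1)=o(1)$ as $n\to\infty$. This contradicts the pseudorandomness of $F_k$. $\blacksquare$

**Proof of Theorem 3.6.** At $(U,V,b)=(3\sqrt2,3,\sqrt2)$, we have $Ub-\frac{1+b^2}2=\frac13\cdot\frac{U^2+V^2}2$. Since $\alpha<1/3$, there are nearby rationals with
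$$V>1+b^2,\qquad Ub>1+b^2,\qquad \Delta':=Ub-\frac{1+b^2}2-\alpha\frac{U^2+V^2}2>0.$$
Choose $\delta$ to satisfy the condition of Lemma A.3 and $\delta(Ub+1)\le Ub-1-b^2$. Use Construction II with a uniform key $k$.

*Labels.* Given $x$, draw $(t,r)$ uniformly from $\mathbb F_q^2$ and $\omega\sim\mathrm{Bernoulli}(p)$. With $e_{t,r}$ a standard basis vector, set
$$y=\frac{Uq}{1-2p}\,(-1)^{r\cdot\psi_{k,x}(t)+\omega}\,(e_{t,r},0). \tag{11}$$
Then $\mu(x)=(U\sigma_{k,x},0)$, $\|y\|=O(n)$, and $\mathbb E[yy^\top\mid x]\preceq U^2(1-2p)^{-2}I$.

*The hidden model.* The vector $\mu(x)-c_{k,x}=((U-b)\sigma_{k,x},-\gamma_{k,x})$ has inner product $Ub-b^2-1$ with $c_{k,x}$. Distinct pairs $(k,x)$ give distinct polynomials $\psi_{k,x}$. Its inner product with every other generator of $\mathcal A$ is therefore at most $\delta(Ub+1)$. By (9), $a^*(\mu(x))=c_{k,x}$. Together with Lemma A.3, this gives
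$$\mathcal E_{dec}(\theta_k)=0,\qquad \mathcal E_{pred}(\theta_k)=\tfrac12(U^2+V^2).$$
An action $a$ has excess regret at least $Ub-\frac{1+b^2}2-\langle\mu(x),a\rangle$, and $\mathbb E\langle\mu(x),\pi(x)\rangle=\mathbb EZ$. A learner with the claimed guarantee, run with $\varepsilon=\Delta'/2$, therefore has $\mathbb EZ\ge\Delta'/2$.

*Simulation from LPN.* We turn each pair $(s,\ell)\in\mathbb F_2^n\times\mathbb F_2$ into one example without knowing $k$. Draw $(t,r)$ uniformly.

- If $r=0$, draw $x$ and $\omega$ directly, since (11) does not involve the key.
- If $r\neq0$, draw each $x_i$ uniformly subject to $r\cdot(x_i+t^i)=s_i$. Use $\ell+r\cdot\varphi_{0,x}(t)$ as the exponent in (11).

Since $s$ is uniform, $x$ is uniform and independent of $(t,r)$. For $r\ne0$,
$$r\cdot\psi_{k,x}(t)=\sum_ik_i\,\bigl(r\cdot(x_i+t^i)\bigr)+r\cdot\varphi_{0,x}(t)=s\cdot k+r\cdot\varphi_{0,x}(t).$$
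Thus LPN pairs produce exactly the distribution (11).

Uniform pairs instead produce a label independent of $x$. Only $r=0$ contributes to its mean, which is $\frac Uq\sum_t(e_{t,0},0)$ and has norm $U/\sqrt q$. In that case $\mathbb EZ\le Ub/\sqrt q=o(1)$. This contradicts the LPN assumption. $\blacksquare$

**Proof of Proposition 3.7.** For (a), let $\hat y=\mathcal M_\theta(x)$ and $\hat a=\pi(x)$, and let $a^\circ$ be optimal for $y$. Strong convexity of the regularized problem gives
$$\langle\hat y,a^\circ-\hat a\rangle\le\frac\tau2\bigl(\rho^2-\|a^\circ-\hat a\|^2\bigr).$$
Adding $\langle y-\hat y,a^\circ-\hat a\rangle$ and using Young's inequality,
$$\langle y,a^\circ-\hat a\rangle\le\frac{\tau\rho^2}2+\frac{\|\hat y-y\|^2}{2\tau}.$$
The expectation of the right side is $\rho\sqrt{2P}$.

For (b), use Construction I with $V=1$, $\delta=1/2$ and labels $y=(b\sigma_{k,x},0)$. We may take $\rho=\sqrt{b^2+1}$. The forecast $(0,\gamma_{k,x})$ has the unique optimal decision $c_{k,x}$, and this decision attains the true optimal value $\max_{a\in\mathcal A}\langle y,a\rangle=b^2$. Hence
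$$\mathcal L_{dec}(\theta_k)=0,\qquad \rho\sqrt{2\mathcal L_{pred}(\theta_k)}=b^2+1.$$
As in the proof of Theorem 3.5(b), every efficient learner has $\mathbb EZ\le o(1)$. Its expected regret $b^2-\mathbb EZ$ is therefore at least $b^2-o(1)$. Choosing $b$ and $\varepsilon$ with $b^2>\kappa(b^2+1)+\varepsilon$ completes the proof. $\blacksquare$
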